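# When must the regularization parameters of the proximal point method vanish?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal point method of Iusem and Resmerita for maximal monotone operators of class (NI) which have zeroes, with regularization parameters that are only assumed to be bounded. The method is said to work when all weak* cluster points of the iterates in the bidual are zeroes of the monotone closure of the operator. We prove two characterizations. First, for any Banach space $E$, the method works in $L^2(0,1;E)$ for all such operators if and only if $E$ is uniformly Gâteaux smooth or weakly uniformly rotund. For every other $E$, each bounded sequence of parameters not tending to zero fails for some rank two perturbation of a subdifferential, even with exact iterations. Second, fix an operator in a Banach space of dimension at least three, and assume that its zero set satisfies a relative interior condition (automatic in finite dimension). Then the method works for all equivalent norms and all translates of the operator if and only if the operator is demipositive in the sense of Bruck.

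**Key words:** Proximal point method, ε-duality mapping, uniformly Gâteaux smooth norm, weakly uniformly rotund norm, demipositive operator.

**AMS Subject classification:** 47H05; 47J25; 46B20; 90C48.

## 1 Introduction

This paper identifies what a norm, or an operator, must satisfy for the proximal point method to work with regularization parameters that do not tend to zero. We treat in turn a fixed norm against all operators, and a fixed operator against all norms.

In Hilbert spaces bounded parameters always suffice (Rockafellar [20]). Extensions to reflexive Banach spaces, such as those of Burachik and Scheimberg [7], Bauschke, Borwein and Combettes [3], Kamimura, Kohsaka and Takahashi [17] and Aoyama, Kohsaka and Takahashi [2], rely on convexity and smoothness conditions on the norm or the Bregman function, typically uniform ones. In the general framework of Bùi and Combettes [6], the fact that weak cluster points are zeroes is obtained from a separate hypothesis, called focusing. All these conditions are sufficient ones.

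Iusem and Resmerita [16] carried the method to nonreflexive spaces by means of the ε-duality mapping. They need bounded parameters for subdifferentials, but vanishing parameters for general operators, and they ask whether the difference of consecutive dual iterates tends to zero. Their two theorems suggest the converse questions addressed here, which to our knowledge have not been considered. Which norms make vanishing parameters unnecessary? And which property of subdifferentials makes them indifferent to the norm?

We answer the first question for the spaces $L^2(0,1;E)$, with $E$ an arbitrary Banach space (Theorem 3.5). Bounded parameters suffice when $E$ is uniformly Gâteaux smooth or weakly uniformly rotund. In all other cases only vanishing parameters work for every operator. Sufficiency is short and holds in any Banach space with one of the two properties; the main point is necessity. It shows in particular that the classical exact method, with a constant parameter, can have a weak cluster point which is not a zero in a smooth and strictly convex space isomorphic to $\ell_2$. It also answers the question of [16] in the negative.

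We answer the second question in every Banach space of dimension at least three, under a relative interior condition on the zero set (Theorem 4.3). The property is demipositivity, which Bruck [5] introduced as a sufficient condition for weak convergence of contraction semigroups in Hilbert spaces. It turns out to be necessary once the norm and its center are allowed to vary.

Section 2 collects the background material. Section 3 deals with a fixed norm, and Section 4 with a fixed operator.

## 2 Preliminaries

Let $X$ be a real Banach space. For $(x,\xi)\in X\times X^*$ put
$$\Delta(x,\xi)=\tfrac12\|x\|^2+\tfrac12\|\xi\|^2-\langle\xi,x\rangle\ \ge\ \tfrac12(\|x\|-\|\xi\|)^2. \tag{1}$$
The ε-duality mapping is $J_\varepsilon(x)=\{\xi:\Delta(x,\xi)\le\varepsilon\}$, and $J=J_0$. Let $T:X\to\mathcal P(X^*)$ be maximal monotone, with graph $G(T)$. It is of class (NI) if
$$\inf_{(y,y^*)\in G(T)}\langle y^*-x^*,y-x^{**}\rangle\le0\qquad\forall (x^{**},x^*)\in X^{**}\times X^*.$$
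Maximal monotonicity is understood whenever we speak of class (NI).

Let $\lambda_k>0$ and $\varepsilon_k\ge0$. An *orbit* of the method (Algorithm B of [16], with the index of $\lambda_k$ shifted by one) is a sequence $\{(x_k,\xi_k)\}_{k\ge0}$ such that
$$\xi_k\in J_{\varepsilon_k}(x_k)\quad(k\ge0),\qquad \eta_k:=\lambda_k(\xi_{k-1}-\xi_k)\in T(x_k)\quad(k\ge1). \tag{2}$$
An orbit is *exact* if $\xi_k\in J(x_k)$ for all $k$, in which case it is admissible for every choice of $\{\varepsilon_k\}$. The assumptions of [16] are:

H1) $\sum_k\varepsilon_k<\infty$,

H2) $\hat\lambda:=\sup_k\lambda_k<\infty$,

H3) $\lim_k\lambda_k=0$.

Let $Z=T^{-1}(0)$, and let
$$\bar Z=\{x^{**}\in X^{**}:\langle y^*,x^{**}-y\rangle\le0\quad\forall(y,y^*)\in G(T)\}$$
be the zero set of the monotone closure of $T$. By maximality, $\bar Z\cap X=Z$. We call a bounded sequence $\{x_k\}\subset X$ *solving* if all its weak* cluster points in $X^{**}$ belong to $\bar Z$, that is, if
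$$\limsup_{k\to\infty}\,\langle y^*,x_k-y\rangle\le0\qquad\forall(y,y^*)\in G(T). \tag{3}$$
An orbit is solving if $\{x_k\}$ is. In a reflexive space this means that all weak cluster points are zeroes of $T$.

A Banach space $E$ is *weakly uniformly rotund* (WUR) if $u_n-v_n\to0$ weakly whenever $\|u_n\|,\|v_n\|\le1$ and $\|u_n+v_n\|\to2$. A dual space is W*UR if the same holds with weak* convergence. The space $E$ is *uniformly Gâteaux smooth* (UG) if, for each $v\in E$,
$$\omega_E(v,t):=\sup_{\|x\|=1}\frac{\|x+tv\|+\|x-tv\|-2}{t}\to0\qquad(t\downarrow0).$$
Both WUR and UG pass to subspaces. We shall use the following known facts.

**Proposition 2.1.**

*i) If $\Delta(x,\xi)\le\varepsilon$, there is $(x',\xi')\in G(J)$ with $\|x'-x\|\le\sqrt\varepsilon$ and $\|\xi'-\xi\|\le\sqrt\varepsilon$.*

*ii) The subdifferential of a proper, convex, lower semicontinuous function is of class (NI).*

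*iii) If $T$ is of class (NI), then $tT+J_\varepsilon$ is onto for all $t,\varepsilon>0$. Moreover, for each $x^{**}\in\bar Z$ there is a bounded net $(y_i,y_i^*)\in G(T)$ with $y_i\to x^{**}$ weak\* and $\|y_i^*\|\to0$.*

*iv) $E$ is UG if and only if $E^*$ is W\*UR, and $E$ is WUR if and only if $E^*$ is UG.*

*v) A WUR space is an Asplund space. If $E$ is Asplund, then $L^2(0,1;E)^*=L^2(0,1;E^*)$ isometrically.*

*vi) A bounded sequence with no weakly convergent subsequence has a basic subsequence which is bounded away from $0$.*

**Proof:** See [4] for (i), [12, 19] for (ii), [18, Theorem 4.4] for (iii), [10, Theorem II.6.7] for (iv), [14] and [11] for (v), and [1, Theorem 1.5.6] for (vi). □

In [16], $X$ is a dual space and cluster points are taken in its own weak* topology. Suppose that $T$ is of class (NI) and that $G(T)$ is closed under bounded nets converging in the weak*×norm topology. Then Proposition 2.1(iii) shows that those cluster points of a solving sequence are zeroes of $T$. This closedness has to be assumed, although [16, Proposition 2.2] asserts its sequential version for all $T$. Indeed, in $\ell_1$ take $T=\partial|\langle\mathbf 1,\cdot\rangle-1|$, with $\mathbf 1=(1,1,\dots)$. The unit vectors, with $\xi_k=\mathbf 1$, form an exact orbit, and their weak* limit $0$ is not a zero. For this reason we work with (3).

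The next estimates are essentially those of [16, Section 4].

**Proposition 2.2.** *Let $z\in Z$. Every orbit satisfying H1 is bounded, and*
$$\sum_k\Delta(x_k,\xi_{k-1})<\infty,\qquad \sum_k\lambda_k^{-1}\langle\eta_k,x_k-z\rangle<\infty. \tag{4}$$
*If H3 also holds, the orbit is solving.*

**Proof:** By (1) and (2),
$$\Delta(z,\xi_k)+\Delta(x_k,\xi_{k-1})+\lambda_k^{-1}\langle\eta_k,x_k-z\rangle=\Delta(z,\xi_{k-1})+\Delta(x_k,\xi_k).$$
All terms are nonnegative and the last one is summable. Summation gives (4) and the boundedness of $\{\Delta(z,\xi_k)\}$. Then (1) shows that $\{\xi_k\}$, and hence $\{x_k\}$, is bounded. Under H3 we have $\|\eta_k\|\to0$, and (3) follows from $\langle y^*,x_k-y\rangle\le\langle\eta_k,x_k-y\rangle$. □

## 3 The proximal point method in a fixed norm

We begin with the positive results.

**Proposition 3.1.** *Let $X$ be UG or WUR, and let $T$ be a maximal monotone operator with zeroes. Every orbit satisfying H1 and H2 is solving.*

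**Proof:** Take $z\in Z$ and $(y,y^*)\in G(T)$, and put $a_k=\langle y^*,x_k-y\rangle$. By monotonicity,
$$a_k\le\langle\eta_k,x_k-z\rangle+\lambda_k\langle\xi_{k-1}-\xi_k,z-y\rangle. \tag{5}$$
The first term on the right tends to $0$, by (4) and H2.

Assume that $X$ is UG. Both $\Delta(x_k,\xi_{k-1})$ and $\Delta(x_k,\xi_k)$ tend to $0$. Along any subsequence on which $\|x_k\|\to r$, (1) gives $\|\xi_{k-1}\|\to r$, $\|\xi_k\|\to r$ and $\langle\xi_{k-1}+\xi_k,x_k\rangle\to2r^2$. Hence $\|\xi_{k-1}+\xi_k\|\to2r$ along that subsequence. Since $X^*$ is W*UR, it follows that $\xi_{k-1}-\xi_k\to0$ weak*, and (5) yields (3).

Assume that $X$ is WUR. The same argument, applied to $\Delta(x_k,\xi_k)$ and $\Delta(x_{k+1},\xi_k)$, gives $x_{k+1}-x_k\to0$ weakly. Thus $a_{k+1}-a_k\to0$. Dividing (5) by $\lambda_k$ and summing, we find a constant $C$ such that
$$\sum_{k=p}^q a_k/\lambda_k\le C\qquad\text{whenever }1\le p\le q. \tag{6}$$
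If $\limsup a_k>\alpha>0$, then $a_k\ge\alpha$ on arbitrarily long blocks of consecutive indices. This contradicts (6) and H2. □

The following stability property is known (see [21] for rotundity). We include a short proof.

**Proposition 3.2.** *If $E$ is UG (respectively WUR), then so is $X=L^2(0,1;E)$.*

**Proof:** In any Banach space, let $q(x,v,t)=(\|x+tv\|+\|x-tv\|-2\|x\|)/t$. This quantity lies in $[0,2\|v\|]$ and is nondecreasing in $t$. Expanding squares gives
$$\|x\|\,q(x,v,t)\le\frac{\|x+tv\|^2+\|x-tv\|^2-2\|x\|^2}{2t}\le\|x\|\,q(x,v,t)+t\|v\|^2 .$$
Hence, for $x,v\in X$ with $\|x\|=1$,
$$q(x,v,t)\le\int_0^1\|x(s)\|\,q(x(s),v(s),t)\,ds+t\|v\|^2.$$
Splitting the integral according to whether $\|x(s)\|\ge\sqrt t$, we obtain
$$\omega_X(v,t)\le\|\omega_E(v(\cdot),\sqrt t)\|_{L^2}+2\sqrt t\,\|v\|+t\|v\|^2 .$$
If $E$ is UG, the right side tends to $0$ by dominated convergence. If $E$ is WUR, then $X^*=L^2(0,1;E^*)$ is UG by the first part and Proposition 2.1(iv),(v), so $X$ is WUR. □

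We turn to the converse. When $E$ is neither UG nor WUR, there is a sequence of places where the unit sphere of $L^2(0,1;E)$ is almost flat in one direction and almost has a corner in another. At such a place a skew operator can make the iterates jump at almost no cost in (4). The difficulty is to lead a single orbit through infinitely many of these places. We do it with a spiral in $\ell_2$.

Spirals through successive coordinate planes go back to Hundal [15]; see also Güler [13] for a proximal sequence which does not converge in norm. Inequality (8) below is a strict form of the self-contractedness studied in [8]. What we need in addition is prescribed parameters, prescribed times, and strict inequalities which survive perturbation.

Denote by $e_n$ $(n\ge1)$ the unit vectors of $\ell_2$, by $|\cdot|$ its norm, and by $w(n)$ the $n$-th coordinate of $w$.

**Proposition 3.3.** *Let $\{\lambda_k\}$ satisfy H2 and let $K$ be an infinite set of positive integers. There exist $w_k\in\ell_2$ $(k\ge0)$ and positive numbers $F_k,\mu_k$ $(k\ge1)$ with the following properties, where $v_k=\lambda_k(w_{k-1}-w_k)$.*

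*i) Each $w_k$ has norm at most $4$ and is supported in two consecutive coordinates. Each coordinate lies in the support of only finitely many $w_k$.*

*ii) For each $n\ge2$ there is $k(n)\in K$ such that $w_k(n)\ge1$ for $k=k(n)$ and $k=k(n)+1$. Moreover, $k(n+1)\ge k(n)+2$.*

*iii) With $w_\infty=v_\infty=0$ and $F_\infty=0$, all distinct $k,l\in\{1,2,\dots,\infty\}$ satisfy*
$$\sigma(k,l):=F_l-F_k-\langle v_k,w_l-w_k\rangle\ge\mu_{\min\{k,l\}}. \tag{7}$$

**Proof:** *The polygon.* Let $N_n=2^{n+3}$ and $\alpha_n=\pi/(2N_n)$. We define vertices $\pi_0,\pi_1,\dots$, starting from $\pi_0=4e_1$. For $n=1,2,\dots$ in turn, perform $N_n$ steps in the plane spanned by $e_n$ and $e_{n+1}$. Each step rotates the current vertex by $\alpha_n$ towards $e_{n+1}$ and multiplies it by $\cos^2\alpha_n$. Since $\sum_nN_n\alpha_n^2=\pi^2/32<1/2$, we have $2\le|\pi_j|\le4$ for all $j$.

Put $g_j=\pi_{j-1}-\pi_j$. If step $j$ takes place in the $n$-th plane, write
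$$u=\pi_j/|\pi_j|=\cos\theta\,e_n+\sin\theta\,e_{n+1},\qquad u'=-\sin\theta\,e_n+\cos\theta\,e_{n+1}.$$
Then $g_j=Au-A'u'$, where $A=|\pi_{j-1}|(\cos\alpha_n-\cos^2\alpha_n)>0$ and $A'=|\pi_{j-1}|\sin\alpha_n>0$. In particular $|g_j|\le1$. If $w$ is $0$ or a vertex $\pi_l$ with $l>j$, then $\langle u',w\rangle\ge0$ and $\langle u,w\rangle\le|\pi_{j+1}|$. Therefore
$$\langle g_j,\pi_j-w\rangle\ge\rho_j:=A\,(|\pi_j|-|\pi_{j+1}|)>0, \tag{8}$$
and (8) extends to the convex hull of these points $w$.

*The sequence.* We shall choose $0=k_0<k_1<\dots$, with $k_j\in K$ for $j\ge1$. Say that $k$ is in phase $j$ if $k_{j-1}<k\le k_j$. Let $w_0=\pi_0$, and for $k$ in phase $j$ put
$$c_k=C_j\Big(1+\frac1k\Big),\qquad \tilde c_k=C_j\Big(1+\frac1{k-1/2}\Big),\qquad w_k=w_{k-1}-\frac{c_k}{\lambda_k}\,g_j,$$
$$a_k=\langle g_j,w_{k-1}-w_k\rangle>0,\qquad \gamma_k=\tilde c_ka_k .$$
Here $C_j>0$ is determined by requiring that $c_k/\lambda_k$ sum to $1$ over phase $j$. Thus $w_k$ moves along the segment $[\pi_{j-1},\pi_j]$, with $w_{k_j}=\pi_j$ and $v_k=c_kg_j$. Since $C_j\le\hat\lambda/(k_j-k_{j-1})$, we can choose the $k_j$ inductively so that
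$$2C_{j+1}\le C_j,\qquad 6C_{j+1}<C_j\rho_j,\qquad16C_{j+1}<\gamma_{k_j}\qquad(j\ge1). \tag{9}$$
The $\gamma_k$ of phase $j$ sum to at most $3C_j$. Hence $F_k:=\sum_{m>k}\gamma_m$ is finite, and $F_{k_j}\le6C_{j+1}<C_j\rho_j$.

Item (i) is clear. For (ii), take $k(n)=k_j$, where $\pi_j$ is the vertex on the axis of $e_n$. The $n$-th coordinate is at least $2\cos\alpha_n\ge1$ on all of $[\pi_j,\pi_{j+1}]$.

*Proof of (iii).* Let $k$ be in phase $j$ and let $l\ne k$. We first check that $\sigma(k,l)>0$.

- If $k_{j-1}\le l<k$, then $\sigma(k,l)=\sum_{m=l+1}^k(\tilde c_m-c_k)a_m>0$.
- If $k<l\le k_j$, then $\sigma(k,l)=\sum_{m=k+1}^l(c_k-\tilde c_m)a_m>0$.
- If $l<k_{j-1}$, then $\sigma(k,l)\ge\gamma_{k_{j-1}}-16C_j>0$ by (9).

For $k_j<l\le\infty$ we write
$$\sigma(k,l)=\sigma(k,k_j)+\big[F_l-F_{k_j}+c_k\langle g_j,\pi_j-w_l\rangle\big],$$
where $\sigma(k,k_j)\ge0$. If $l$ is in phase $j+1$, then $w_l=\pi_j-s\,g_{j+1}$ with $0<s\le1$. By (8), the bracket is then at least $s(C_j\rho_j-3C_{j+1})>0$. Otherwise (8) applies to $w_l$, and the bracket is at least $C_j\rho_j-F_{k_j}>0$.

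Finally, as $l\to\infty$ we have $\sigma(k,l)\to\sigma(k,\infty)>0$ and $\sigma(l,k)\to\sigma(\infty,k)=F_k>0$. Hence
$$\mu_k=\inf_{k<l\le\infty}\min\{\sigma(k,l),\sigma(l,k)\}$$
is positive, and (7) holds. □

**Proposition 3.4.** *Let $E$ be neither UG nor WUR, let $X=L^2(0,1;E)$, and let $\{\lambda_k\}$ satisfy H2 but not H3. There exist a Lipschitz convex function $\Psi:X\to\mathbb R$ and a bounded skew linear operator $S:X\to X^*$ of rank two such that $T=\partial\Psi+S$ is of class (NI), $0\in T(0)$, and $T$ has an exact orbit with parameters $\{\lambda_k\}$ which is not solving.*

**Proof:** *Step 1: flat pieces and corners.* We claim that there are $f\in E^*$ and $a\in E$ such that, for every $\delta>0$, one can find $p,d,q\in E$ and $p^*,d^*,q^*\in E^*$ with
$$\begin{gathered}\|p\pm d\|\le1,\qquad\|q^*\pm d^*\|\le1,\qquad\|p^*\|,\|q\|\le1+\delta,\\ \langle p^*,p\rangle=\langle q^*,q\rangle=\langle f,d\rangle=\langle d^*,a\rangle=1.\end{gathered} \tag{10}$$
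As $E$ is not WUR, there are $u_i,u_i'$ in its unit ball and $f\in E^*$ with $\|u_i+u_i'\|\to2$ and $\langle f,u_i-u_i'\rangle\ge2$. For large $i$, take $p=(u_i+u_i')/2$ and $d=(u_i-u_i')/\langle f,u_i-u_i'\rangle$, and obtain $p^*$ from the Hahn–Banach theorem. As $E^*$ is not W*UR, the same argument in $E^*$ gives $a$, $q^*$ and $d^*$, with $\|q^*\|>1/(1+\delta)$. The vector $q$ then exists by the definition of the dual norm.

For each $n\ge1$, choose such vectors $p_n,d_n,q_n,p_n^*,d_n^*,q_n^*$ with $\delta=\delta_n\in(0,1]$. The numbers $\delta_n$ will be fixed in Step 3.

*Step 2: an almost exact orbit.* Identify $X$ isometrically with the $\ell_2$-sum of three copies of $L^2(0,1;E)$. Simple $E^*$-valued functions act on it by integration. Let $r_n$ $(n\ge1)$ be the Rademacher functions, and put
$$b_n=2^{-1/2}r_n\,(p_n,q_n,0),\qquad b_n^*=2^{-1/2}r_n\,(p_n^*,q_n^*,0)\qquad(n\text{ even}),$$
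$$b_n=r_n\,(0,0,p_n),\qquad b_n^*=r_n\,(0,0,p_n^*)\qquad(n\text{ odd}).$$
This is a biorthogonal system. For finitely supported $w$, write $Bw=\sum w(n)b_n$ and $B'w=\sum w(n)b_n^*$. Consider also the constant functions
$$\mathbf d_n=(d_n,0,0),\quad\mathbf a=(0,a,0)\ \text{ in }X,\qquad\mathbf d_n^*=(0,d_n^*,0),\quad\mathbf f=(f,0,0)\ \text{ in }X^*.$$
They pair to zero with all $b_m$ and $b_m^*$, and
$$\langle\mathbf f,\mathbf d_n\rangle=\langle\mathbf d_n^*,\mathbf a\rangle=1,\qquad\langle\mathbf f,\mathbf a\rangle=\langle\mathbf d_n^*,\mathbf d_m\rangle=0. \tag{11}$$
Define $Sx=\langle\mathbf f,x\rangle\mathbf d_2^*-\langle\mathbf d_2^*,x\rangle\mathbf f$. This operator is skew, and $\|S\|\le2\|f\|$.

Choose $\lambda>0$ such that $K=\{k:\lambda_k\ge\lambda\}$ is infinite, and apply Proposition 3.3. Note that its output does not depend on the $\delta_n$. Let $\tau=\frac12\min\{1,1/\hat\lambda\}$. For even $n$ and $k=k(n)$, set
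$$\hat x_k=Bw_k+\tau\lambda_k\mathbf d_n,\qquad\hat\xi_k=B'w_k-\tau\mathbf d_n^*,\qquad\hat x_{k+1}=Bw_{k+1}-\tau\lambda_{k+1}\mathbf d_n .$$
In all remaining cases set $\hat x_k=Bw_k$ and $\hat\xi_k=B'w_k$. Thus, for every $k\ge1$, there are $|s_k|\le1/2$ and an even $n$ such that
$$\hat x_k=Bw_k+s_k\mathbf d_n,\qquad\lambda_k(\hat\xi_{k-1}-\hat\xi_k)=B'v_k+s_k\mathbf d_n^*,\qquad S\hat x_k=s_k\mathbf d_2^*.$$
Put
$$\hat\psi_k=\lambda_k(\hat\xi_{k-1}-\hat\xi_k)-S\hat x_k=B'v_k+s_k(\mathbf d_n^*-\mathbf d_2^*).$$
By (11),
$$\langle\hat\psi_k,\hat x_l\rangle=\langle v_k,w_l\rangle,\qquad\langle\hat\psi_k,\mathbf a\rangle=0,\qquad\langle\hat\xi_k,\hat x_k\rangle=|w_k|^2. \tag{12}$$

By (10), $\|\pm\varrho p_n+sd_n\|\le\varrho$ and $\|\pm\varrho q_n^*+sd_n^*\|\le\varrho$ whenever $|s|\le\varrho$. The vectors $\mathbf d_n$ and $\mathbf d_n^*$ occur in $\hat x_k$ and $\hat\xi_k$ only with coefficients of modulus at most $1/2$, and only when $2^{-1/2}w_k(n)\ge1/2$. Also, the support of $w_k$ contains at most one even and one odd index. Estimating the three components pointwise, we get
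$$\|\hat x_k\|\le(1+\delta)|w_k|,\qquad\|\hat\xi_k\|\le(1+\delta)|w_k|,$$
where $\delta$ is the largest $\delta_n$ with $n$ in the support of $w_k$. Together with (12), this gives $\Delta(\hat x_k,\hat\xi_k)\le48\delta$.

*Step 3: an exact orbit.* Let $1\ge\beta_0\ge\beta_1\ge\dots$ be positive numbers tending to $0$. By Proposition 3.3(i), we can choose the $\delta_n$ so that $\Delta(\hat x_k,\hat\xi_k)\le\beta_k^2$ for all $k$. Proposition 2.1(i) then gives $(x_k,\xi_k)\in G(J)$ with $\|x_k-\hat x_k\|\le\beta_k$ and $\|\xi_k-\hat\xi_k\|\le\beta_k$. Put
$$\psi_k=\lambda_k(\xi_{k-1}-\xi_k)-Sx_k,$$
so that $\|\psi_k-\hat\psi_k\|\le2(\hat\lambda+\|f\|)\beta_{k-1}$. Put also $\psi_\infty=0$, and let $x_\infty$ be either $0$ or $-\mathbf a$. By (12) there is a constant $C$, depending only on $\hat\lambda$, $\|f\|$ and $\|a\|$, such that
$$|\langle\psi_k,x_l-x_k\rangle-\langle v_k,w_l-w_k\rangle|\le C\beta_{\min\{k,l\}-1}$$
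for all distinct $k,l\in\{1,\dots,\infty\}$. We take the $\beta_k$ with $C\beta_{k-1}\le\mu_k$. Then (7) gives, for both choices of $x_\infty$,
$$F_k+\langle\psi_k,x_l-x_k\rangle\le F_l\qquad(1\le k,l\le\infty). \tag{13}$$
Define
$$\Psi(x)=\max\Big\{0,\ \sup_{k\ge1}\big[F_k+\langle\psi_k,x-x_k\rangle\big]\Big\}.$$
This function is convex and Lipschitz, because $\{F_k\}$, $\{\psi_k\}$ and $\{x_k\}$ are bounded. By (13), $\Psi(x_k)=F_k$, and hence $\psi_k\in\partial\Psi(x_k)$. Also $\Psi(0)=\Psi(-\mathbf a)=0=\min\Psi$. Therefore $\{(x_k,\xi_k)\}$ is an exact orbit of $T=\partial\Psi+S$, and $0\in T(0)$.

*Step 4: conclusion.* The formula for $S$ defines a skew operator from $X^{**}$ to $X^*$. Hence
$$\langle y^*+Sy-x^*,\,y-x^{**}\rangle=\langle y^*-(x^*-Sx^{**}),\,y-x^{**}\rangle$$
for all $y\in X$, $x^{**}\in X^{**}$ and $x^*,y^*\in X^*$. So $T$ inherits monotonicity, maximality and property (NI) from $\partial\Psi$.

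Since $0\in\partial\Psi(-\mathbf a)$ and $S(-\mathbf a)=\mathbf f$, we have $(-\mathbf a,\mathbf f)\in G(T)$. For $k=k(n)$ with $n$ even,
$$\langle\mathbf f,x_k+\mathbf a\rangle\ge\tau\lambda_k-\|f\|\beta_k\ge\tau\lambda-\|f\|\beta_k .$$
Thus (3) fails. □

We can now state the first main result.

**Theorem 3.5.** *Let $E$ be a Banach space, let $X=L^2(0,1;E)$, and let $\{\lambda_k\}$ be a bounded sequence of positive numbers. The following are equivalent.*

*i) For every operator of class (NI) on $X$ which has zeroes, every orbit with parameters $\{\lambda_k\}$ satisfying H1 is solving.*

*ii) The same holds for exact orbits.*

*iii) $E$ is UG, or $E$ is WUR, or $\lambda_k\to0$.*

**Proof:** Clearly (i) implies (ii). Proposition 3.4 shows that (ii) implies (iii). Propositions 2.2, 3.1 and 3.2 show that (iii) implies (i). □

**Corollary 3.6.** *There exist a smooth and strictly convex space $X$ isomorphic to $\ell_2$, a maximal monotone operator $T$ on $X$ with full domain and $0\in T(0)$, and a point $x_0$, such that the sequence $x_k=(J+T)^{-1}Jx_{k-1}$ has a weak cluster point which is not a zero of $T$.*

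**Proof:** On $\ell_2$, now indexed by $n\ge0$, consider
$$\Phi(x)=\tfrac14\sum_{n\ge0}x(n)^2+\sum_{n\ge1}x(n)^{2n}.$$
This function is finite, lower semicontinuous and strictly convex, hence continuous. Its subgradient at each point is determined by its partial derivatives, so it is Gâteaux differentiable. Thus $\{\Phi\le1\}$ is the unit ball of a smooth and strictly convex renorming $E_0$ of $\ell_2$.

We have $\Phi(e_n)>1$ for $n\ge1$. For each $0<\theta<1$, we have $\Phi(\theta(e_n\pm e_0))\le1$ when $n$ is large. Hence $\|e_n\|\to1$ and $\|e_n\pm e_0\|\to1$. So $E_0$ is not WUR, and $E_0^*$ is not UG.

The space $E=E_0\oplus_2E_0^*$ is therefore neither UG nor WUR. It is smooth, strictly convex and isomorphic to $\ell_2$, and $L^2(0,1;E)$ inherits these three properties. Apply Proposition 3.4 with $\lambda_k=1$. □

We add three remarks. First, the orbit of Proposition 3.4 satisfies $\langle\xi_{k-1}-\xi_k,\mathbf a\rangle\to\tau>0$ along $k=k(n)$, $n$ even. So the limit relation (38) of [16], left open there, can fail even in the weak* sense. This happens for $E=\ell_1$, in which case $X$ is the nonreflexive dual of the separable space $L^2(0,1;c_0)$.

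Second, every separable $E$ has an equivalent UG norm [10, Section II.6], and with this norm H3 can be dropped in $L^2(0,1;E)$. On the other hand, $\ell_\infty$ has no equivalent smooth norm [9] and is not Asplund. Hence, if $E$ contains an isomorphic copy of $\ell_\infty$, as $L^\infty(0,1)$ does, H3 is necessary in $L^2(0,1;E)$ for every equivalent norm on $E$.

Third, Theorem 3.5 is false with $E$ in place of $L^2(0,1;E)$. Take a normed plane whose unit sphere has both corners and segments, but no corner lying on a segment. It is neither UG nor WUR. Consider an orbit satisfying H1 and H2 of a maximal monotone operator with zeroes, and let $x_{k_j}\to\bar x$. If $J(\bar x)$ is a singleton, then (4) gives $\eta_{k_j}\to0$. Otherwise (4) gives $x_{k_j+i}\to\bar x$ for each $i\ge0$, and (6) applies. In both cases $\bar x\in Z$.

## 4 The proximal point method for a fixed operator

In this section $T$ is a fixed operator of class (NI), and $z\in Z$. We say that $T$ is *demipositive at $z$* if $\{u_n\}$ is solving for every bounded sequence $\{(u_n,u_n^*)\}\subset G(T)$ with $\langle u_n^*,u_n-z\rangle\to0$. In a Hilbert space this is the condition of Bruck [5].

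Subdifferentials are demipositive at each of their zeroes. Indeed, cyclic monotonicity gives $\langle y^*,u_n-y\rangle\le\langle u_n^*,u_n-z\rangle$ for all $(y,y^*)\in G(T)$.

We make the following assumption on the zero set.

H4) There is a closed subspace $M\subset X$ such that $Z-z$ contains a neighborhood of $0$ in $M$, and $\bar Z-z\subset M^{\perp\perp}$.

If $X$ is reflexive, H4 says that $z$ is interior to $Z$ relative to its closed affine hull. In finite dimension it therefore holds for some $z\in Z$. In any space it holds, with $M=\{0\}$, when $\bar Z=\{z\}$.

Our first result says that one step with a small parameter can move the dual iterate by almost any element of $M^\perp$, while the primal iterate stays near $z$.

**Proposition 4.1.** *Assume H4 with $z=0$. For all $\zeta\in M^\perp$ and $\delta>0$, there are $t\ge1$ and $(v,v^*)\in G(T)$ with $\|v\|\le\delta$ and $\|tv^*-\zeta\|\le\delta$.*

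**Proof:** By Proposition 2.1(iii), for $t=1,2,\dots$ we can write $\zeta=tv_t^*+j_t$, with $(v_t,v_t^*)\in G(T)$ and $j_t\in J_{1/t}(v_t)$. Since $\langle v_t^*,v_t\rangle\ge0$,
$$\tfrac12\|v_t\|^2+\tfrac12\|j_t\|^2\le\langle j_t,v_t\rangle+1/t\le\langle\zeta,v_t\rangle+1/t. \tag{14}$$
So $\{v_t\}$ and $\{j_t\}$ are bounded, and $\|v_t^*\|\to0$. By monotonicity, $\{v_t\}$ is solving. Its cluster points thus lie in $M^{\perp\perp}$, which gives $\langle\zeta,v_t\rangle\to0$. Now (14) shows that $\|v_t\|\to0$ and $\|j_t\|\to0$. □

Next we build a norm adapted to a given sequence in the graph.

**Proposition 4.2.** *Assume H4 with $z=0$, and let $\dim X\ge3$. Let $\{(u_n,u_n^*)\}\subset G(T)$ be bounded, with $\langle u_n^*,u_n\rangle\to0$. After passing to a subsequence, there exist $a\in X$, bounded sequences $\{\theta_n\},\{\theta_n'\}$ contained in one coset of $M^\perp$, and an equivalent norm on $X$, such that*
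$$\|\theta_n'-\theta_n-u_n^*\|\to0,\qquad\Delta(a+u_n,\theta_n)\to0,\qquad\Delta(a,\theta_n')\to0, \tag{15}$$
*where $\Delta$ is computed in the new norm.*

**Proof:** Choose $r>0$ such that $Z$ contains the closed ball of radius $r$ of $M$. Monotonicity gives $r\|u_n^*|_M\|\le\langle u_n^*,u_n\rangle\to0$. Hence there are $\nu_n\in M^\perp$ with $\|\nu_n-u_n^*\|\to0$. Then $\langle\nu_n,u_n\rangle\to0$ and, by monotonicity again,
$$\limsup_{n,m\to\infty}\big[\langle\nu_n,u_m\rangle+\langle\nu_m,u_n\rangle\big]\le0. \tag{16}$$
Here and below, $n,m\to\infty$ means $\min\{n,m\}\to\infty$. We pass to subsequences without changing notation.

*Step 1.* We find a bounded sequence $\{\zeta_n\}\subset M^\perp$ such that
$$\langle\zeta_n,u_n\rangle\to0,\qquad\limsup_{n,m\to\infty}\max\{\langle\zeta_n,u_m\rangle,\langle\zeta_n+\nu_n,u_m\rangle\}\le0. \tag{17}$$

Suppose first that, along a subsequence, the classes of the $u_n$ converge weakly in $X/M$ to the class of some $u$. We may assume that $\nu_n$ converges at each point of the countable set $\{u,u_1,u_2,\dots\}$ to some $\nu\in M^\perp$. Both iterated limits of $\langle\nu_n,u_m\rangle$ then equal $\langle\nu,u\rangle$. Passing to a further subsequence, we can arrange that
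$$|\langle\nu_n,u_m-u\rangle|\le1/n\quad(m>n),\qquad|\langle\nu_n-\nu,u_m\rangle|\le1/m\quad(n>m).$$
Thus $\langle\nu_n,u_m\rangle\to\langle\nu,u\rangle$ as $n,m\to\infty$ with $n\ne m$. By (16), $\langle\nu,u\rangle\le0$, and so (17) holds with $\zeta_n=0$.

Otherwise, by Proposition 2.1(vi), we may assume that these classes form a basic sequence bounded away from $0$. Its coefficient functionals extend to a bounded sequence $\{f_n\}$ in $(X/M)^*=M^\perp$. Since the classes do not tend weakly to $0$, we may also assume that $\langle f,u_n\rangle\to1$ for some $f\in M^\perp$. Put $\zeta_n=C(f_n-f)$, with $C=\sup_{n,m}|\langle\nu_n,u_m\rangle|$. Then $\langle\zeta_n,u_n\rangle\to0$. For $m\ne n$, both terms of the maximum in (17) are at most $C(1-\langle f,u_m\rangle)$. So (17) holds in this case too.

*Step 2.* We may assume that $\{\nu_n\}$ converges on a fixed three-dimensional subspace. The limit vanishes on a subspace of dimension at least two. In the latter, choose $a\notin\mathbb Ru^{**}$, where $u^{**}\in X^{**}$ is a weak* cluster point of $\{u_n\}$. There is $\phi\in X^*$ with $\langle\phi,a\rangle=1$ and $\langle\phi,u^{**}\rangle=0$. Along a further subsequence, for some $\beta\in\mathbb R$,
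$$\langle\nu_n,a\rangle\to0,\qquad\langle\phi,u_n\rangle\to0,\qquad\langle\zeta_n,a\rangle\to\beta .$$
Fix $L>\sup_{n,m}(\|\zeta_n\|+\|\nu_n\|)\|u_m\|$, and put
$$\theta_n=\zeta_n+(L-\beta)\phi,\qquad\theta_n'=\theta_n+\nu_n .$$
These functionals lie in one coset of $M^\perp$, and the first relation in (15) holds. The numbers $\langle\theta_n,a\rangle$, $\langle\theta_n',a\rangle$ and $\langle\theta_n,a+u_n\rangle$ all tend to $L$. By (17) and the choice of $L$, the numbers
$$L_i=\sup\big\{|\langle\theta,x\rangle|:\ \theta\in\{\theta_n,\theta_n'\},\ x\in\{a,a+u_m\},\ n,m\ge i\big\}$$
decrease to $L$.

*Step 3.* Choose $c>0$ with $c\|a\|\le\sqrt L$ and $c\|a+u_m\|\le\sqrt L$ for all $m$. Define an equivalent norm by
$$|||x|||=\max\Big\{c\|x\|,\ \sup_n\frac{\sqrt L}{L_n}|\langle\theta_n,x\rangle|,\ \sup_n\frac{\sqrt L}{L_n}|\langle\theta_n',x\rangle|\Big\}.$$
Then $|||a|||\le\sqrt L$. Since $L_{\min\{n,m\}}/L_n\le L_m/L$, we also have $|||a+u_m|||\le L_m/\sqrt L$. The dual norms of $\theta_n$ and $\theta_n'$ are at most $L_n/\sqrt L$. Consequently
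$$\Delta(a+u_n,\theta_n)\le L_n^2/L-\langle\theta_n,a+u_n\rangle\to0,\qquad\Delta(a,\theta_n')\le L_n^2/L-\langle\theta_n',a\rangle\to0,$$
which completes the proof. □

Our second main result follows.

**Theorem 4.3.** *Let $X$ be a Banach space of dimension at least three, let $T$ be of class (NI), and let $z\in Z$ satisfy H4. The following are equivalent.*

*i) $T$ is demipositive at $z$.*

*ii) For every equivalent norm on $X$ and every $a\in X$, all orbits of $T(\cdot-a)$ satisfying H1 and H2 are solving for that operator.*

*The implication from (i) to (ii) needs neither H4 nor the assumption on the dimension.*

**Proof:** Assume (i), and consider an orbit as in (ii). By Proposition 2.2 and H2, $\{(x_k-a,\eta_k)\}$ is a bounded sequence in $G(T)$, and $\langle\eta_k,x_k-a-z\rangle\to0$. Thus (ii) holds.

Assume that (i) fails. Since (ii) is invariant under translations of $T$, we may take $z=0$. There are then a bounded sequence $\{(u_n,u_n^*)\}\subset G(T)$ with $\langle u_n^*,u_n\rangle\to0$, a pair $(y,y^*)\in G(T)$ and $\alpha>0$ such that
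$$\langle y^*,u_n-y\rangle\ge\alpha\qquad\text{for all }n. \tag{18}$$
Apply Proposition 4.2, and pass to a subsequence on which the three quantities in (15) are at most $2^{-n}$. Since $\theta_n-\theta_{n+1}'\in M^\perp$, Proposition 4.1 provides $t_n\ge1$ and $(v_n,v_n^*)\in G(T)$ with
$$\|v_n\|\le2^{-n},\qquad\|t_nv_n^*-(\theta_n-\theta_{n+1}')\|\le2^{-n}.$$
Put $x_0=a$ and, for $n\ge1$,
$$\hat\xi_{2n-2}=\theta_n',\qquad\hat\xi_{2n-1}=\theta_n,$$
$$(x_{2n-1},\eta_{2n-1},\lambda_{2n-1})=(a+u_n,\,u_n^*,\,1),\qquad(x_{2n},\eta_{2n},\lambda_{2n})=(a+v_n,\,v_n^*,\,1/t_n).$$
The errors $\rho_k=\hat\xi_{k-1}-\hat\xi_k-\eta_k/\lambda_k$ have norm $O(2^{-k/2})$. Define $\xi_k=\hat\xi_k-\sum_{l>k}\rho_l$. Then
$$\lambda_k(\xi_{k-1}-\xi_k)=\eta_k\in T(x_k-a).$$
Since $\Delta$ is Lipschitz on bounded sets, $\Delta(x_k,\xi_k)=O(2^{-k/2})$ in the new norm. So $\{(x_k,\xi_k)\}$ is an orbit of $T(\cdot-a)$ satisfying H1 and H2. By (18), it violates (3) at the point $(y+a,y^*)$ of the graph of $T(\cdot-a)$. □

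In finite dimension the criterion takes a simple form, because every maximal monotone operator is of class (NI), has a closed graph and has a convex zero set.

**Corollary 4.4.** *Let $T$ be maximal monotone on $\mathbb R^n$, $n\ge3$, and let $z$ belong to the relative interior of $T^{-1}(0)$. Statement (ii) of Theorem 4.3 holds if and only if*
$$u^*\in T(u),\quad\langle u^*,u-z\rangle=0\quad\Longrightarrow\quad0\in T(u).$$

We close with the limits of these results. Theorem 4.3 concerns H2 as it stands in [16]: the parameters of the failing orbit equal $1$ at odd steps, but may be very small at even steps. We have not determined the corresponding criterion for constant parameters, nor the criterion without H4. Likewise, the third remark of Section 3 shows that a characterization of the good norms on an arbitrary Banach space must differ from Theorem 3.5, and we leave that problem open.
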